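# Oracle-Efficient √K Regret for Adversarial Low-rank MDPs with Unknown Representation and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank MDPs with unknown transitions, adversarial losses and bandit feedback. The transitions and the losses are linear in an unknown feature map from a class of size $M$. We give an oracle-efficient, model-free algorithm, LOCO, whose regret over $K$ episodes is at most $\sqrt{AK}\cdot\mathrm{poly}(d,H,\ln(MK/\delta))$ with probability $1-\delta$. Here $d$ is the rank, $H$ is the horizon and $A$ is the number of actions. The dependence on $A$ and $K$ is optimal up to logarithmic factors, and the adversary may be adaptive. The best earlier rates for this problem were $K^{4/5}$ for oracle-efficient algorithms and $K^{2/3}$ with unlimited computation, both against oblivious adversaries. If a class of transition models is available, least squares and maximum likelihood are the only oracles needed. The guarantee extends to the case where only the total loss of each episode is observed. We also show that the losses must share one representation: if the adversary can change it between episodes, the regret is $\Omega(K^{3/4})$.

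## 1 Introduction

Reinforcement learning (RL) in a large state space relies on a compact representation of states and actions. Linear MDPs assume that this representation is given. Low-rank MDPs only assume that it exists, so the learner has to discover it while exploring (Agarwal et al., 2020; Uehara et al., 2022). They are a basic model of RL with nonlinear function approximation.

Losses also need not stay fixed. Zhao et al. (2023) were the first to combine representation learning with adversarial losses. They obtained an oracle-efficient algorithm with regret $\widetilde O(K^{5/6})$ under full-information feedback and a lower bound of order $\sqrt{AK}$. They asked whether the rate can be improved and whether bandit feedback can be handled.

Liu et al. (2024b) improved the full-information rate to $K^{2/3}$. For bandit feedback they showed that unstructured losses force a polynomial dependence on the number of states, and therefore assumed losses that are linear in the unknown features. In this model they obtained $K^{2/3}$ inefficiently and $K^{4/5}$ oracle-efficiently. Later work reached $\sqrt K$ when the loss features are known (Liu et al., 2025, 2026b). This leaves the following question.

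*Can an oracle-efficient learner attain $\sqrt K$ regret against adversarial losses when it must learn the representation from bandit feedback?*

We show that it can. Our algorithm, LOCO (for **LO**cal **CO**vers), attains $\widetilde O(\sqrt{AK})$ regret, up to factors polynomial in $d$, $H$ and $\ln M$. It needs no class of transition models, no simulator and no reachability assumption. Table 1 compares it with earlier results.

There are two obstacles. First, the usual loss estimators need the features. Regression over the feature class recovers the *average* loss of an interval, but only if the data come from one fixed policy. Second, a fixed exploratory policy can cost constant regret per episode. We address them with three ideas.

1. **Local covers.** We explore only with nearly optimal policies. Their data determine the value of *every* policy, with an error proportional to one plus its current suboptimality.
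2. **Finite lists of policies.** Between two significant changes of the cumulative loss, an ordinary bandit algorithm competes with a short list of policies. The list contains leaders of randomly reweighted past losses and the policies that revealed earlier changes. No unbiased estimate of a loss function is ever formed.
3. **Negative regret.** Each epoch of the algorithm incurs a small estimation cost. A rank argument shows that every long enough run of epochs earns more than these costs against all fixed policies. The costs therefore do not accumulate.

**Table 1.** Dependence of the regret on $K$ under unknown transitions, up to logarithmic factors.

| Algorithm | Model | Feedback | Losses | Regret | Oracle-efficient |
|---|---|---|---|---|---|
| Zhao et al. (2023) | Low-rank | Full | Arbitrary | $K^{5/6}$ | Yes |
| Liu et al. (2024b) | Low-rank | Full | Arbitrary | $K^{2/3}$ | Yes |
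| Liu et al. (2026b) | Linear | Bandit | Known features | $\sqrt K$ | Yes (polynomial time) |
| Liu et al. (2025) | Low-rank | Bandit | Known features | $\sqrt K$ | No |
| Liu et al. (2024b) | Low-rank | Bandit | Unknown features | $K^{2/3}$ | No |
| Liu et al. (2024b) | Low-rank | Bandit | Unknown features | $K^{4/5}$ | Yes |
| **LOCO (this work)** | Low-rank | Bandit | Unknown features | $\sqrt K$ | Yes |

### 1.1 Additional Related Works

**RL with Function Approximation.** Model-based algorithms for low-rank MDPs learn features by maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022). Model-free algorithms use a minimax regression objective (Modi et al., 2024; Zhang et al., 2022; Mhammedi et al., 2023). Realizable regression alone is not enough (Golowich et al., 2024). These algorithms take uniformly random actions and give sample complexity bounds. We know of no earlier model-free, oracle-efficient $\sqrt K$ regret bound for general low-rank MDPs, even with fixed losses.

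Our cover construction borrows three tools. The alternation between feature learning and experimental design is from Mhammedi et al. (2023). Known sets go back to R-max (Brafman and Tennenholtz, 2002). Inverse gap weighting is due to Abe and Long (1999), and was paired with regression oracles by Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022).

**RL with Adversarial Losses.** For linear MDPs with bandit feedback, Liu et al. (2024a) obtained $\sqrt K$ regret inefficiently by treating policies as arms of a linear bandit. Liu et al. (2026b) obtained it in polynomial time, even from the total loss of each episode. We use the linear-bandit view only in the analysis. Liu et al. (2026a) give model-free bounds for more general transitions and leave unknown loss features open in their framework. Banihashem and Hajiaghayi (2026) obtain near-optimal oracle-efficient regret for adversarial contextual bandits with a policy optimization oracle.

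Our reweighted leader is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005), close to the dropout perturbation of van Erven et al. (2014). Paying for errors or restarts with negative regret appears in Agarwal et al. (2017) and Luo et al. (2018). There it comes from increasing learning rates, and here it comes from the low rank of the value functions.

## 2 Preliminaries

**Episodic Adversarial MDPs.** We use the finite-horizon model of Liu et al. (2024b). The state space $\mathcal S$ is countable, the action space $\mathcal A$ has size $A$, the horizon is $H$, and the initial state $s_1$ is fixed. We write $x_h=(s_h,a_h)$ and $P_hW(x)=\sum_{s'}P_h(s'\mid x)W(s')$.

**Definition 2.1 (Adversarial low-rank MDP).** There are unknown maps $\phi_h^\star:\mathcal S\times\mathcal A\to\mathbb R^d$ and $\mu_h^\star:\mathcal S\to\mathbb R^d$ such that
$$P_h(s'\mid x)=\phi_h^\star(x)^\top\mu_h^\star(s'),\qquad \ell_{k,h}(x)=\phi_h^\star(x)^\top\theta_{k,h}\in[0,1].$$
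Here $\|\phi_h^\star(x)\|_2\le1$, $\|\theta_{k,h}\|_2\le\sqrt d$, and $\|\sum_s\mu_h^\star(s)W(s)\|_2\le\sqrt d$ for all $W:\mathcal S\to[0,1]$.

**Function Approximation.** We make the usual realizability assumption.

**Assumption 2.1.** The learner has a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$ that contains every $\phi_h^\star$.

Define the regression class and the class of truncated errors by
$$\mathcal F=\{\phi^\top w:\phi\in\Phi,\ \|w\|_2\le2\sqrt d\},\qquad \mathcal E=\{\min(1,|f-f'|):f,f'\in\mathcal F\}.$$
The class $\mathcal F$ contains every average of the step-$h$ losses. It also contains $P_hW$ for every $W:\mathcal S\to[-1,1]$.

The learner accesses $\Phi$ through two oracles. The oracle **LS** minimizes $\sum_n(f(x_n)-y_n)^2$ over $f\in\mathcal F$. The oracle **REP** receives transitions $(x_n,s_n')$ and a class $\mathcal G$ of discriminators $G:\mathcal S\to[0,1]$, and returns $\widehat\phi\in\Phi$. Either of the following versions suffices.

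- *Model-free.* Let $M=|\Phi|$ and $L^G(f)=\sum_n(f(x_n)-G(s_n'))^2$. REP returns a minimizer over $\phi\in\Phi$ of
$$\max_{G\in\mathcal G}\Big[\min_{\|w\|_2\le2\sqrt d}L^G(\phi^\top w)-\min_{f\in\mathcal F}L^G(f)\Big].\tag{1}$$
This is the objective of Modi et al. (2024) and Zhang et al. (2022). We use it with $\mathcal G=\{s\mapsto\max_a(e(s,a)-b(s,a))_+:e\in\mathcal E\}$ for a known function $b$.
- *Model-based.* As in Zhao et al. (2023), the learner has $M$ pairs $(\phi,\mu)$ that define transition kernels, satisfy the normalization above, and include the true pairs. The class $\Phi$ consists of their first components. REP ignores $\mathcal G$ and returns the $\phi$ of a maximum likelihood pair.

**Interaction Protocol.** Policies may be randomized and history-dependent, so mixtures of policies are policies. Let $V_k(u)=\mathbb E^u\sum_h\ell_{k,h}(x_h)$. In episode $k$ the adversary picks $(\theta_{k,h})_h$ as a function of everything that happened earlier. The learner runs a policy $\pi_k$ with fresh randomness and observes only its trajectory and the losses along it. The regret is
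$$\mathcal R_K=\sum_{k=1}^KV_k(\pi_k)-\inf_u\sum_{k=1}^KV_k(u).$$

## 3 Algorithm

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C$. Set
$$m=\lceil CdH\ln(2MK/\delta)\rceil,\qquad \Lambda=m^{60}\sqrt{AK},$$
$$N=m^{12},\qquad \sigma=\frac1{24N},\qquad \epsilon=m^{-18},\qquad \gamma=m^{-11}.$$
Cumulative losses are measured in units of $\Lambda$, and $\gamma$ is an exploration probability.

### 3.1 Exploration with Local Covers

LOCO runs in *epochs*. The only thing passed from one epoch to the next is a **gap function** $c=(c_h)_{h\le H}$. This is a bounded function with $c_h\ge0$ and $\min_ac_h(s,a)=0$ for all $h$ and $s$. We write
$$c(u)=\mathbb E^u\sum_hc_h(x_h),\qquad z(u)=1+c(u),\qquad\mathcal K=\{u:c(u)\le1\}.$$
Informally, $\Lambda c(u)$ estimates how far $u$ is behind the best policy so far.

Let $\pi^\circ$ be a deterministic policy with $c_h(s,\pi_h^\circ(s))=0$, which we call greedy for $c$. Let $\bar\pi_h(\cdot\mid s)$ give probability $1/(A(1+c_h(s,a)))$ to each $a\ne\pi_h^\circ(s)$ and the rest to $\pi^\circ_h(s)$.

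For a policy $p$, let $p[h]$ follow $p$ before step $h$, $\bar\pi$ at step $h$, and $\pi^\circ$ afterwards. Then $c(p[h])\le c(p)+1$. Write $\|e\|_{h,p}^2=\mathbb E^{p[h]}e(x_h)^2$.

**Definition 3.1 (Local cover).** Policies $p_1,\dots,p_H\in\mathcal K$ form an *$\alpha$-cover* if, for every policy $u$, step $h$ and $e\in\mathcal E$,
$$\mathbb E^ue(x_h)\le m^{11}z(u)\Big(\alpha+\frac A\alpha\|e\|_{h,p_h}^2\Big).\tag{2}$$

An epoch is divided into consecutive *levels* $l=0,1,\dots$ of $T_l=m^{16}A2^l$ episodes each. Let $\alpha_l=2^{-l/2}$. Level $l$ has two kinds of exploratory episodes.

- A *data episode for step $h$* runs $p_h[h]$, where $(p_h)_h$ is an $\alpha_l$-cover. At level $0$ we take $p_h=\pi^\circ$, which is trivially a $1$-cover.
- *Cover episodes* serve the requests of Algorithm 2 (Appendix A.1), which builds the $\alpha_{l+1}$-cover for the next level. Once it has finished, they run $\pi^\circ$. If it has not finished when the level ends, the next level uses $p_h=\pi^\circ$.

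The data episodes feed a planner, $\mathrm{Plan}(\lambda;(I_j,\xi_j)_j)$. Its input is a multiplier $\lambda\in\{\epsilon,2\epsilon,\dots,1\}\cup\{\sigma\}$ and at most $N$ disjoint intervals $I_j$ of past episodes of the epoch, with weights $\xi_j\in[-2,2]$. It approximately minimizes $\lambda c(u)+g(u)$, where
$$g(u)=\frac1\Lambda\sum_j\xi_j\sum_{k\in I_j}V_k(u).\tag{3}$$
Let $l$ be the level of the latest episode, or $0$ if there is none, and let $R=4HT_l/\Lambda$. The planner works as follows.

1. Cut the intervals at the level boundaries into *pieces* $I$, each inheriting its weight $\xi_I$. For each piece and step $h$, apply LS to the pairs $(x_h,\ell_{k,h}(x_h))$ from the piece's data episodes for step $h$. Clip the fit to $[0,1]$ to get $\widehat\ell_{I,h}$. Set $r_h=\Lambda^{-1}\sum_I\xi_I|I|\,\widehat\ell_{I,h}$.
2. For $h=H,\dots,1$, set $Q_h=\lambda c_h+r_h+B_h$ and $W_h(s)=\min_aQ_h(s,a)$. Here $B_h=0$ if $h=H$ or $l=0$. Otherwise $B_h/R$ is the LS fit of $W_{h+1}(s_{h+1})/R$ on the step-$h$ data episodes of level $l-1$, clipped to absolute value $(H-h)/H$.
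3. Return the value $v=W_1(s_1)$, the gap function $c'_h=Q_h-W_h$, and a policy $\widehat u$ that is greedy for $c'$.

### 3.2 Competing with Finite Lists of Policies

Independently of its levels, an epoch is divided into $N$ *phases*. A phase ends when some policy $u$ has gained or lost about $\sigma z(u)$ relative to $\pi^\circ$. The planner detects this and produces a *witness* of the change.

> **Algorithm 1 (LOCO).** Set $c\equiv0$. Repeat the following epoch until $K$ episodes have been played.
>
> 1. Let $\pi^\circ$ be greedy for $c$, set $\mathcal W=\{\pi^\circ\}$, and start level $0$.
> 2. For each phase $j=1,\dots,N$:
>    - **(a)** Draw $N$ independent vectors $\xi\in[0,2]^{j-1}$ whose coordinates are i.i.d. with density $\sin^2(\pi t/2)$ on $[0,2]$. The *arms* of the phase are the members of $\mathcal W$ and the policies returned by $\mathrm{Plan}(\lambda;(I_{j'},\xi_{j'})_{j'<j})$, for every drawn $\xi$ and every $\lambda\in\{\epsilon,2\epsilon,\dots,1\}$. Start a new copy of Exp3.P on these arms, with horizon $K$ and failure probability $\exp(-m)$. Set $I_j=\emptyset$.
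>    - **(b)** Play one episode and add it to $I_j$. With probability $\gamma$ it is a cover episode, and with probability $\gamma$ for each $h$ it is a data episode for step $h$. In these cases report loss $0$ to Exp3.P. Otherwise run the arm drawn by Exp3.P and report its total loss divided by $H$.
>    - **(c)** Let $v_\pm$ and $u_\pm$ be the values and policies returned by $\mathrm{Plan}(\sigma;(I_j,\pm1))$. If $v_++v_-\ge-2\sigma$, return to (b). Otherwise add $u_+$ and $u_-$ to $\mathcal W$ and end the phase.
> 3. Replace $c$ by the gap function returned by $\mathrm{Plan}(1-\epsilon;(I,1))$, where $I$ is the whole epoch.

The policy $\pi_k$ is the mixture described in step 2(b). For the analysis, step 3 is also performed after the last epoch, which may be incomplete.

## 4 Analysis

### 4.1 Regret Upper Bound

**Theorem 4.1.** Under Assumption 2.1, with either version of REP and against any adaptive adversary, with probability at least $1-\delta$ Algorithm 1 satisfies
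$$\mathcal R_K\le\Lambda=\sqrt{AK}\cdot\mathrm{poly}\big(d,H,\ln(2MK/\delta)\big).$$
It uses $\mathrm{poly}(K,A,d,H,\ln(M/\delta))$ oracle calls, evaluations of returned features and arithmetic operations.

**Corollary 4.1.** The same bound is attainable when the learner observes only its trajectory and the total loss of the episode. This requires that LS can also fit contrasts $f(s,a)-f(s,a')$, and that the discriminators of REP include the corresponding errors (Appendix A.5).

**Remark 4.1.** The factor $\sqrt{AK}$ is necessary. A Bernoulli bandit with one good arm among $A$ is an instance with $H=d=2$ and $M=A$: the action sets the probability of moving to a state with loss $1$ rather than a state with loss $0$. So the $\Omega(\sqrt{AK})$ bound of Auer et al. (2002) applies for $K\ge A$. See also Zhao et al. (2023, Theorem 4.2).

### 4.2 Proof of Regret Upper Bound

If $HK\le\Lambda$, the regret bound is trivial. We therefore assume $HK>\Lambda$, which gives $K\ge m^{100}A$. The four lemmas below hold on one event of probability at least $1-\delta$. They are proved in Appendix A.

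**Bounding the Estimation Error.** The first two lemmas show that exploration close to $\mathcal K$ supports planning over all policies.

**Lemma 4.1 (Cover).** Every level $l$ that is reached uses an $\alpha_l$-cover. The cover episodes of a level run at most $m^4+1$ successive policies, each with $c(\cdot)\le2$.

**Lemma 4.2 (Planner).** Every call to the planner satisfies, for all policies $u$,
$$|v+c'(u)-\lambda c(u)-g(u)|\le\epsilon z(u).$$

**Bounding the Regret of One Epoch.** Let $c^i,z^i,\mathcal K^i,\pi^\circ_i$ be the objects of epoch $i$, and set $\kappa=m^{-5}$. The learner's advantage over $u$ in this epoch is
$$D_i(u)=\frac1\Lambda\sum_{k\in\text{epoch }i}\big(V_k(u)-V_k(\pi_k)\big).$$
The next lemma says that the learner is almost as good as every policy in $\mathcal K^i$, and clearly better than one of them.

**Lemma 4.3 (One epoch).** For every epoch $i$:

- (a) $|D_i(u)-D_i(\pi_i^\circ)|\le z^i(u)/8$ for all $u$.
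- (b) $D_i(u)\ge-\kappa$ for all $u\in\mathcal K^i$.
- (c) If the epoch is complete, then $D_i(u_i)\ge1/(400m)$ for some $u_i\in\mathcal K^i$.

**Bounding the Sum over Epochs.** Let $v$ be the value returned in step 3 of epoch $i$. Define the *profit* of the epoch as $\Delta_i=v-\Lambda^{-1}\sum_{k\in\text{epoch }i}V_k(\pi_k)$. Lemma 4.2 with $\lambda=1-\epsilon$ gives the following inequalities between functions of the policy:
$$c^i+D_i-\Delta_i-2\epsilon z^i\;\le\;c^{i+1}\;\le\;c^i+D_i-\Delta_i+\epsilon.\tag{4}$$

**Lemma 4.4 (Profit).** Every epoch has $\Delta_i-\epsilon\ge-3\kappa$. Any $m^4$ consecutive complete epochs have $\sum_i(\Delta_i-\epsilon)\ge0$.

*Proof of Theorem 4.1.* Sum the right inequality in (4) over all epochs. The first gap function is zero and the last is nonnegative, so $\sum_iD_i(u)\ge\sum_i(\Delta_i-\epsilon)$ for every $u$.

Group the complete epochs into consecutive blocks of $m^4$. At most $m^4$ epochs are left over, including the last. Lemma 4.4 gives
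$$\mathcal R_K=-\Lambda\inf_u\sum_iD_i(u)\le3\kappa m^4\Lambda\le\Lambda.$$

The algorithm calls the planner at most $K(N/\epsilon+3)$ times and Algorithm 2 at most $K$ times. Each call uses polynomially many oracle calls and operations. The vector $c^{i+1}_h(s,\cdot)$ is computed from $c^i_h(s,\cdot)$ and at most $2N+1$ fitted functions. Hence gap functions and policies can be evaluated at any given state in polynomial time. ∎

### 4.3 Regret Lower Bound

Definition 2.1 uses the same features in every episode. One might hope that it is enough for each loss to be linear in *some* member of $\Phi$. It is not.

**Theorem 4.2.** Suppose the adversary may choose the loss features from $\Phi$ anew in each episode. For every $K$ there is a known MDP with $H=A=2$, $d=1$ and $|\Phi|\le16\sqrt K$ in which every algorithm has $\mathbb E\mathcal R_K\ge K^{3/4}/23$ against some oblivious adversary.

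*Proof sketch.* Take the signed rows of an $S\times S$ Hadamard matrix as features. Their mixtures realize every sign pattern on $S$ states at amplitude $S^{-1/2}$, and learning such a pattern takes order $S^2$ episodes. Appendix B gives the full proof.

## 5 Conclusions

Unknown representations, adaptive adversaries, bandit feedback and oracle efficiency are together compatible with $\widetilde O(\sqrt{AK})$ regret in low-rank MDPs. Apart from the cover and the planner, the proof uses only that the matrix $(V_k(u))_{k,u}$ has low rank, so it may apply to other models. Two questions remain: the optimal dependence on $d$, $H$ and $\ln M$, and the best oracle-efficient rate in the setting of Theorem 4.2.

## Limitations

The polynomial in Theorem 4.1 has a very large degree, which we have not optimized. The theorem settles the rate in $A$ and $K$ but does not give a practical algorithm. As in earlier work, the oracles can be hard to implement for a general class $\Phi$, and we assume they are exact. The losses must be linear in the unknown features, so arbitrary losses under full-information feedback are not covered.

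## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- K. Banihashem and M. Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- R. Brafman and M. Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
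- S. Bubeck and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.
- T. van Erven, W. Kotłowski and M. Warmuth (2014). Follow the leader with dropout perturbations. *COLT*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- N. Golowich, A. Moitra and D. Rohatgi (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- H. Liu, C.-Y. Wei and J. Zimmert (2024a). Towards optimal regret in adversarial linear MDPs with bandit feedback. arXiv:2310.11550.
- H. Liu, Z. Mhammedi, C.-Y. Wei and J. Zimmert (2024b). Beating adversarial low-rank MDPs with unknown transition and bandit feedback. arXiv:2411.06739.
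- H. Liu, C.-Y. Wei and J. Zimmert (2025). Decision making in hybrid environments: A model aggregation approach. *COLT*.
- H. Liu, C.-Y. Wei and J. Zimmert (2026a). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- H. Liu, C.-Y. Wei and H. Zhou (2026b). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- H. Luo, C.-Y. Wei and K. Zheng (2018). Efficient online portfolio with logarithmic regret. *NeurIPS*.
- Z. Mhammedi, A. Block, D. Foster and A. Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang and A. Agarwal (2024). Model-free representation learning and exploration in low-rank MDPs. *JMLR*.
- D. Simchi-Levi and Y. Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
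- M. Uehara, X. Zhang and W. Sun (2022). Representation learning for online and offline RL in low-rank MDPs. *ICLR*.
- X. Zhang, Y. Song, M. Uehara, M. Wang, A. Agarwal and W. Sun (2022). Efficient reinforcement learning in block MDPs: A model-free representation learning approach. *ICML*.
- C. Zhao, R. Yang, B. Wang, X. Zhang and S. Li (2023). Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. arXiv:2311.07876.

# Appendix

## A Omitted Analysis of The Regret Upper Bound

We use the following facts without further comment.

- Since $C$ is large, $m$ exceeds any absolute constant that appears below, multiplied by $dH\ln(2MK/\delta)$.
- The class $\mathcal F$ has a $K^{-3}$-net in the supremum norm of size at most $M(1+4\sqrt dK^3)^d\le\exp(m/4)$. Hence $\mathcal E$ has a $(1/K)$-net of size at most $\exp(m)$.
- Every level $l$ that is reached has $A2^l\le K$. In particular, an epoch has at most $m$ levels.

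Each concentration statement below fails with probability $O(\exp(-m))$, conditionally on the past at the first episode it concerns. We apply it to every possible first and last episode. If a batch, level or phase is interrupted, we complete it with fictitious episodes with zero losses. There are at most $K^5$ such statements, so they all hold with probability at least $1-\delta$. We work on this event.

### A.1 Proof of Lemma 4.1

Fix $c$ and $\alpha=\alpha_{l+1}$, so that $\alpha^{-2}\le2K$. A *batch* consists of $n=A/\alpha^2\le2K$ fresh episodes of one policy. Set $\tau=m^9\alpha$, and for $e\in\mathcal E$ define
$$[e]_{h,p}=\frac A\alpha\|e\|_{h,p}^2,\qquad G_{h,e}(s)=\max_a\big(e(s,a)-\alpha(1+c_h(s,a))\big)_+\in[0,1].$$
We have $(e-b)_+\le e^2/b$ for $b>0$, and $1/(1+c_h)\le A\bar\pi_h$. Therefore
$$e(s,a)\le\alpha(1+c_h(s,a))+G_{h,e}(s),\qquad\mathbb E^pG_{h,e}(s_h)\le[e]_{h,p}.\tag{5}$$

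The construction builds *known sets* $\mathcal Z_h\subseteq\mathcal S\times\mathcal A$. Let $\chi_h=\prod_{j<h}\mathbb 1\{x_j\in\mathcal Z_j\}$.

**A search subroutine.** Given $r:\mathcal S\times\mathcal A\to[0,1]$, let $J(u)=\mathbb E^u[\chi_hr(x_h)]$. The subroutine $\mathrm{Search}(h,r)$ runs fitted value iteration for $J(u)-\tau c(u)$.

For $j=h,\dots,1$ it sets $W_j(s)=\max_a(B_j(s,a)-\tau c_j(s,a))$, with maximizer $\widehat u_j(s)$. Here $B_h=r$. For $j<h$, the function $B_j$ is $\mathbb 1_{\mathcal Z_j}$ times the LS fit of $W_{j+1}(s_{j+1})$ on a batch from $p_j[j]$, clipped to $[0,1]$. Every state has an action with zero gap, so $W_j\in[0,1]$.

The subroutine returns three things:

- the value $v=W_1(s_1)$;
- the policy $\widehat u$ that plays $\widehat u_j$ while $j\le h$ and $\chi_j=1$, and plays $\pi^\circ$ otherwise;
- an estimate $\widehat J$ of $J(\widehat u)$, obtained by repeating the recursion on new batches with $W_j(s)=B_j(s,\widehat u_j(s))$.

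> **Algorithm 2 (Local cover).** Set $p_1=\pi^\circ$. For $h=1,\dots,H-1$:
>
> 1. For each round $t=1,\dots,m$:
>    - **(a)** Let $\rho_t$ be the uniform mixture of $p_h,q_1,\dots,q_{t-1}$. Let $\widehat\phi$ be the output of REP on the step-$h$ transitions of a batch from $\rho_t[h]$, with discriminators $\{G_{h+1,e}:e\in\mathcal E\}$. Set $\Sigma=\alpha^2I$ and $\widetilde u_1=\dots=\widetilde u_m=\pi^\circ$.
>    - **(b)** For $i=1,\dots,m$:
>       - Set $b(x)=\|\widehat\phi(x)\|_{\Sigma^{-1}}$ and $r=\min(1,\tau b/(4d))$.
>       - Call $\mathrm{Search}(h,r)$. If $v<\tau$, leave this loop.
>       - Set $\widetilde u_i=\zeta\widehat u+(1-\zeta)\pi^\circ$, where $\zeta=\tau/\max(2\widehat J,\tau)$.
>       - Let $U$ be the mean of $\chi_h\widehat\phi(x_h)\widehat\phi(x_h)^\top/b(x_h)$ over a batch from $\widetilde u_i$, with $0/0=0$. Replace $\Sigma$ by $\Sigma+U\Sigma^{-1}U$.
>    - **(c)** Let $q_t$ be the uniform mixture of $\widetilde u_1,\dots,\widetilde u_m$. Let $\mathcal Z_{h,t}=\{x:r(x)<1\}$ for the last $r$.
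> 2. Let $p_{h+1}$ be the uniform mixture of $q_1,\dots,q_m$, and let $\mathcal Z_h=\bigcap_t\mathcal Z_{h,t}$.

Algorithm 2 uses at most $Hm(1+m(2H+1))\le m^4$ batches, hence at most $2m^4A2^l$ episodes. The expected number of cover episodes in level $l$ is $m^5A2^l$. By a Chernoff bound, the algorithm finishes before the next level starts.

We prove by induction on $h$ that $p_h\in\mathcal K$ and that, for all $u$ and $e\in\mathcal E$,
$$\mathbb E^u[\chi_he(x_h)]\le z(u)\big(m^3[e]_{h,p_h}+hm^7\alpha\big).\tag{6}$$
For $h=1$ this follows from (5), because $s_1$ is fixed. Assume it holds for steps $1,\dots,h$.

**Step 1: the search is accurate.** By Lemma C.2, the error of each clipped fit at a step $j<h$ is bounded pointwise by some $e_j\in\mathcal E$ with $[e_j]_{j,p_j}\le m^2\alpha$. By (6),
$$\sum_{j<h}\mathbb E^u[\chi_je_j(x_j)]\le2H^2m^7\alpha z(u)\le\tau z(u)/4.$$
For every $u$ we have $\mathbb E^u[\chi_jW_j(s_j)]\ge\mathbb E^u[\chi_j(B_j-\tau c_j)(x_j)]$, with equality for $\widehat u$. For $j<h$, the quantity $\mathbb E^u[\chi_jB_j(x_j)]$ is within $\mathbb E^u[\chi_je_j(x_j)]$ of $\mathbb E^u[\chi_{j+1}W_{j+1}(s_{j+1})]$. Telescoping gives
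$$v\ge J(u)-\tau c(u)-\tfrac\tau4z(u),\qquad v\le J(\widehat u)-\tau c(\widehat u)+\tfrac\tau4z(\widehat u),\qquad|\widehat J-J(\widehat u)|\le\tfrac\tau4z(\widehat u).$$
The second inequality uses that $\widehat u$ incurs no gap after switching to $\pi^\circ$.

If $v<\tau$, the first inequality gives
$$J(u)\le2\tau z(u)\quad\text{for all }u.\tag{7}$$
If $v\ge\tau$, then $J(\widehat u)\ge\frac34\tau z(\widehat u)$, and so $\frac12\tau z(\widehat u)\le\widehat J\le\frac43J(\widehat u)$. Thus $\zeta=\tau/(2\widehat J)\le1/z(\widehat u)$, which gives $\widetilde u_i\in\mathcal K$ and $J(\widetilde u_i)\ge3\tau/8$.

Consequently $q_t,\rho_t,p_{h+1}\in\mathcal K$, and every policy played has $c(\cdot)\le2$.

**Step 2: loop (b) ends with $v<\tau$.** Consider an update of $\Sigma$, and write $\widehat{\mathbb E}_i$ for the mean over its batch. Hoeffding's inequality gives $\widehat{\mathbb E}_i[\chi_hr]\ge3\tau/8-\sqrt m\,\alpha\ge\tau/4$. Hence
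$$\operatorname{tr}(\Sigma^{-1}U)=\widehat{\mathbb E}_i[\chi_hb]\ge d.$$
So $\Sigma^{-1/2}U\Sigma^{-1/2}$ has an eigenvalue at least $1$, and the update at least doubles $\det\Sigma$.

By the triangle inequality and the definition of $b$,
$$\|Uw\|_{\Sigma^{-1}}\le\widehat{\mathbb E}_i|\widehat\phi(x_h)^\top w|\le\|w\|_2.\tag{8}$$
Thus $\Sigma\preceq(1+m)I$ throughout. Since $((1+m)/\alpha^2)^d<2^m$, there are fewer than $m$ updates. So (7) holds for the last $r$ of every round.

By (8), the final $\Sigma$ of round $t$ satisfies $\|w\|_\Sigma\le\alpha\|w\|_2+\sum_i\widehat{\mathbb E}_i|\widehat\phi(x_h)^\top w|$, where the sum is over the updates. Apply Hoeffding's inequality on a net of the ball $\|w\|_2\le2\sqrt d$. Each empirical mean is then within $O(\sqrt{dm/n})\le m\alpha/2$ of its expectation. Therefore, for all $w$ in this ball,
$$\|w\|_\Sigma\le m\,\mathbb E^{q_t}|\widehat\phi(x_h)^\top w|+m^2\alpha.\tag{9}$$

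**Step 3: in some round, the training data cover $q_t$.** Consider the $m$ functions $G\mapsto\mathbb E^{q_t}G(s_h)$ on the set of all $G:\mathcal S\to[0,1]$. For $h\ge2$ they equal $\langle\mathbb E^{q_t}\phi^\star_{h-1}(x_{h-1}),\sum_s\mu_{h-1}^\star(s)G(s)\rangle$. For $h=1$ they all equal $G(s_1)$.

Lemma C.1 gives a round $t$ with $\omega_t<1$. The functions are nonnegative, so for this $t$ and all $G$,
$$\mathbb E^{q_t}G(s_h)\le\sum_{t'<t}\mathbb E^{q_{t'}}G(s_h)+\frac1K\le m\,\mathbb E^{\rho_t}G(s_h)+\alpha.\tag{10}$$
From now on $\widehat\phi$, $\Sigma$ and $b$ are the final values in this round.

**Step 4: the induction step.** Fix $e\in\mathcal E$ and let $G=G_{h+1,e}$. By Lemma C.3 there is $w$ with $\|w\|_2\le2\sqrt d$ such that
$$e'=\min(1,|P_hG-\widehat\phi^\top w|)\in\mathcal E\quad\text{satisfies}\quad[e']_{h,\rho_t}\le m^2\alpha.$$
The policy $p_h$ has weight at least $1/m$ in $\rho_t$, so $[e']_{h,p_h}\le m^3\alpha$. By (5) and (10),
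$$\mathbb E^{q_t}e'(x_h)\le2\alpha+m^3\alpha+\alpha\le2m^3\alpha.$$
We also have $|\widehat\phi^\top w|\le P_hG+4\sqrt d\,e'$. The policy $q_t$ has weight $1/m$ in $p_{h+1}$, so (5) gives $\mathbb E^{q_t}G(s_{h+1})\le m[e]_{h+1,p_{h+1}}$. Substituting these three bounds into (9),
$$\|w\|_\Sigma\le m^2[e]_{h+1,p_{h+1}}+m^5\alpha.$$

On $\mathcal Z_h$ we have $b=4dr/\tau$, so (7) gives $\mathbb E^u[\chi_{h+1}b(x_h)]\le8dz(u)$. Since $P_hG\le1$, we have $P_hG\le|\widehat\phi^\top w|+e'\le b\|w\|_\Sigma+e'$. Using (5) for $e$ and then (6) for $e'$,
$$\begin{aligned}\mathbb E^u[\chi_{h+1}e(x_{h+1})]&\le\alpha z(u)+8dz(u)\|w\|_\Sigma+\mathbb E^u[\chi_he'(x_h)]\\&\le z(u)\big(m^3[e]_{h+1,p_{h+1}}+(1+2m^6+hm^7)\alpha\big).\end{aligned}$$
This proves (6) for $h+1$.

**Step 5: leaving the known sets.** A trajectory with $\chi_h=0$ has $\chi_jr(x_j)=1$ for the last $r$ of some round at some step $j<h$. By (7), $\mathbb P^u(\chi_h=0)\le2Hm\tau z(u)\le m^{11}\alpha z(u)/2$. Adding this to (6) proves (2). ∎

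### A.2 Proof of Lemma 4.2

The epoch has lasted at most $2T_l$ episodes, so $|r_h|\le R/H$. Since $\min_ac_h(s,a)=0$, backward induction gives $|W_h|\le R(H-h+1)/H$. In particular, the size of the regression targets does not depend on the size of $c$.

With $W_{H+1}=0$, telescoping gives, for every $u$,
$$v+c'(u)=\lambda c(u)+\mathbb E^u\sum_hr_h(x_h)+\mathbb E^u\sum_h(B_h-P_hW_{h+1})(x_h).\tag{11}$$

**Loss estimates.** Let $I$ be a piece of level $l'$, let $(p_h)_h$ be the cover of that level, and let $\bar\ell$ be the average of $\ell_{k,h}$ over $k\in I$. Apply Lemma C.2 with sampling rate $\gamma$. It bounds $|\widehat\ell_{I,h}-\bar\ell|$ by some $e\in\mathcal E$ with $\|e\|^2_{h,p_h}\le m^{13}/|I|$. By (2),
$$|I|\,\mathbb E^ue(x_h)\le m^{11}z(u)\Big(T_{l'}\alpha_{l'}+\frac{Am^{13}}{\alpha_{l'}}\Big)\le2m^{27}\sqrt{AK}\,z(u).$$
There are at most $2N$ pieces and $H$ steps, and $|\xi_I|\le2$. So the second term on the right of (11) is within $m^{40}\sqrt{AK}\,z(u)/\Lambda$ of $g(u)$.

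**Backups.** Let $l\ge1$. Every possible target $W_{h+1}/R$ is a minimum over actions of $(\lambda/R)c_{h+1}$ plus a combination of at most $2N+1$ clipped members of $\mathcal F$, with coefficients in $[-1,1]$. This family is fixed before level $l-1$ begins. It has a $(1/K)$-net of size at most $\exp(3Nm)$.

Lemma C.2 therefore gives $|B_h-P_hW_{h+1}|\le2Re$ for some $e\in\mathcal E$ with
$$\|e\|_{h,p_h}^2\le\frac{3Nm^2}{\gamma T_{l-1}}=\frac{3m^9\alpha_{l-1}^2}A,$$
where $(p_h)_h$ is now the cover of level $l-1$. By (2), the last term of (11) has absolute value at most
$$8HRm^{20}\alpha_{l-1}z(u)\le m^{38}\sqrt{AK}\,z(u)/\Lambda.$$
For $l=0$ that term is at most $HR$ in absolute value, which obeys the same final bound.

The total error is at most $2m^{-20}z(u)\le\epsilon z(u)$. ∎

### A.3 Proof of Lemma 4.3

Fix an epoch and drop its index. For an interval $I$ of the epoch, let
$$f_I(u)=\frac1\Lambda\sum_{k\in I}\big(V_k(u)-V_k(\pi^\circ)\big).$$
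Let $f_j=f_{I_j}$ and $f=\sum_jf_j$. Let $Y=\Lambda^{-1}\sum_k(V_k(\pi_k)-V_k(\pi^\circ))$, summed over the epoch, so that $D=f-Y$.

Each $f_I(u)$ is linear in the vector $(\mathbb E^u\phi_h^\star(x_h)-\mathbb E^{\pi^\circ}\phi^\star_h(x_h))_h\in\mathbb R^{dH}$. Hence Lemma C.1 applies to these functions.

In each planner call we subtract $g(\pi^\circ)$ from both $g$ and $v$. Then $g=\sum_j\xi_jf_{I_j}$, and the sum $v_++v_-$ is unchanged. Since $c'\ge0$ and $c'(\widehat u)=0$, Lemma 4.2 gives
$$v\le\lambda c(u)+g(u)+\epsilon z(u)\ \text{ for all }u,\qquad v\le\epsilon,\qquad\lambda c(\widehat u)+g(\widehat u)\le v+\epsilon z(\widehat u).\tag{12}$$

**Step 1: the stopping test.** Suppose the test does not end the phase on a prefix $I$. Then $v_\pm\ge-2\sigma-\epsilon$, and (12) gives $|f_I|\le(2\sigma+2\epsilon)z$. One more episode changes $f_I$ by at most $H/\Lambda\le\epsilon$. Hence
$$|f_I|\le3\sigma z\quad\text{for every prefix }I\text{ of a phase, including the whole phase.}\tag{13}$$
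Since $3N\sigma=1/8$, this proves (a). It also gives $|f_I|\le z/4$ for every interval $I$ of the epoch.

When the test ends phase $j$, one of $v_\pm$ is below $-\sigma$. By (12), the corresponding policy $u\in\{u_+,u_-\}$ has $|f_j(u)|\ge(\sigma-\epsilon)z(u)$. Let $\widetilde u_j$ be the mixture that gives weight $1/z(u)$ to $u$ and the rest to $\pi^\circ$. Then
$$\widetilde u_j\in\mathcal K,\qquad|f_j(\widetilde u_j)|\ge\sigma/2.\tag{14}$$

**Step 2: the learner matches its arms.** Let $\mathcal C_j$ be the set of mixtures of the arms of phase $j$ that lie in $\mathcal K$. It contains $\pi^\circ$ and $\widetilde u_1,\dots,\widetilde u_{j-1}$. Put $y_j=\inf_{\mathcal C_j}f_j\in[-6\sigma,0]$.

Exp3.P with $n$ arms has regret at most $5.15\sqrt{nK\ln(n/\delta')}$ with probability $1-\delta'$, even against an adaptive adversary (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Here $n\le m^{31}$.

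Let $\gamma'=(H+1)\gamma$, and let $\pi_k'$ be the mixture of arms proposed by Exp3.P. The loss that arm $u$ would report has conditional mean $(1-\gamma')V_k(u)/H$. Together with Azuma's inequality, this gives for every arm $u$
$$(1-\gamma')\sum_{k\in I_j}\big(V_k(\pi_k')-V_k(u)\big)\le m^{17}\sqrt K.$$
The bound extends to mixtures of arms.

By Lemma 4.1, the $H+1$ kinds of exploratory episodes together use at most $2m^5$ policies $q$, each on an interval $I$ and each with $z(q)\le3$. Each contributes $\gamma f_I(q)\le\gamma$ to $Y$. Since $\sum_jy_j\ge-1/4$,
$$Y\le(1-\gamma')\sum_jy_j+\frac{Nm^{17}\sqrt K}\Lambda+2m^5\gamma\le\sum_jy_j+\frac\kappa2.\tag{15}$$

**Step 3: $\mathcal C_j$ contains near-minimizers over $\mathcal K$.** Write $F(g)=\inf_{\mathcal K}g$. Fix a vector $\xi$ drawn in phase $j$, and let $g=\sum_{j'<j}\xi_{j'}f_{j'}$, so that $|g|\le z/4$. We claim that some $u_\xi\in\mathcal C_j$ has $g(u_\xi)\le F(g)+5\epsilon$.

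Let $u_\lambda$ be the arm obtained with multiplier $\lambda$. By (12), $v\le F(g)+\lambda+2\epsilon$, and therefore
$$g(u_\lambda)+(\lambda-\epsilon)(c(u_\lambda)-1)\le F(g)+4\epsilon.$$
If $u_\epsilon\in\mathcal K$, it proves the claim.

Otherwise, note that (12) gives $c(u_1)\le(1/4+2\epsilon)z(u_1)$, so $u_1\in\mathcal K$. Thus some $\lambda$ has $c(u_\lambda)>1\ge c(u_{\lambda+\epsilon})$. Both of these policies satisfy $g+(\lambda-\epsilon)(c-1)\le F(g)+5\epsilon$. Their mixture with $c=1$ proves the claim.

**Step 4: the reweighted leader has small regret.** We show that for every number $J$ of phases,
$$\sum_{j\le J}y_j\le F\Big(\sum_{j\le J}f_j\Big)+\frac\kappa4.\tag{16}$$
Let $X_j=\sum_{j'\le j}\xi_{j'}f_{j'}$. Let $\mathbb E_\xi$ denote the expectation over fresh weights with density $\sin^2(\pi t/2)$, with the functions $f_{j'}$ held fixed. For fixed $j$, define
$$\partial(g)=F(g)-F(g-f_j),\qquad\psi(t)=\mathbb E_\xi F(X_{j-1}+tf_j).$$
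Then $|\partial|\le6\sigma$ by (13), and $\psi$ is concave.

For the $g$ and $u_\xi$ of Step 3, $F(g-f_j)\le g(u_\xi)-f_j(u_\xi)$. Hence $f_j(u_\xi)\le\partial(g)+5\epsilon$. We average this over the $N$ drawn vectors.

The function $f_j$ may depend on these vectors. However, it lies in the ball of radius $6\sigma$, in the supremum norm on $\mathcal K$, of a fixed space of dimension at most $dH$. Also $\partial(g)$ is $1$-Lipschitz in $f_j$. Hoeffding's inequality on a $(\sigma/N)$-net of this ball, of size at most $(13N)^{dH}\le\exp(m)$, gives
$$y_j\le\psi(0)-\psi(-1)+5\epsilon+O\big(\sigma\sqrt{m/N}\big).\tag{17}$$

Take $\omega_j$ and $\beta$ from Lemma C.1 applied to $f_1,f_2,\dots$. We claim that
$$[\psi(0)-\psi(-1)]-[\psi(3)-\psi(2)]=\mathbb E_\xi\big[\partial(X_{j-1})-\partial(X_{j-1}+3f_j)\big]\le60\sigma\omega_j+\frac6K.\tag{18}$$
This is trivial if $\omega_j=1$. Otherwise, replacing $3f_j$ by $3\sum_{j'<j}\beta_{j'}f_{j'}$ changes $\partial$ by at most $6/K$. The replacement amounts to shifting $\xi$ by $3\beta$. By Lemma C.4, the shift changes the expectation by at most $12\sigma\cdot\frac{3\pi}2\omega_j$. This proves (18).

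The weight $\xi_j$ lies in $[0,2]$ and has mean $1$. By concavity,
$$\psi(3)-\psi(2)\le\mathbb E_\xi\psi(\xi_j)-\psi(0)=\mathbb E_\xi F(X_j)-\mathbb E_\xi F(X_{j-1}).$$
Combine this with (17) and (18), and sum over $j\le J$. We have $\sum_j\omega_j\le\sqrt{mN}$, and $\mathbb E_\xi F(X_J)\le F(\sum_{j\le J}f_j)$ by Jensen's inequality. The error terms total $O(\sigma\sqrt{mN}+N\epsilon)=O(m^{-11/2})\le\kappa/4$.

This proves (16). Together with (15), it proves (b).

**Step 5: some witness varies a lot.** Suppose the epoch is complete. Build a set $S$ by scanning $j=1,\dots,N$ and inserting $j$ whenever $\sum_{t\in S,\,t<j}|f_j(\widetilde u_t)|\le\sigma/4$.

Apply Lemma C.1 to the functions $j\mapsto f_j(\widetilde u_t)$, $t\in S$, in increasing order of $t$. If one of them had $\omega_t<1$, evaluating it at $j=t$ would give $|f_t(\widetilde u_t)|\le\sigma/4+1/K$. This contradicts (14). So all these $\omega_t$ equal $1$, and $|S|<m$.

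Summing over $j\notin S$ gives $\sum_{t\in S}\sum_{j>t}|f_j(\widetilde u_t)|\ge(N-m)\sigma/4\ge1/192$. Hence for some $t$, the policy $u=\widetilde u_t$ satisfies
$$\sum_{j>t}|f_j(u)|\ge\frac1{192m}.$$

For $j>t$ we have $y_j\le\min(0,f_j(u))$. For the first $t$ phases we can use either $y_j\le0$ or (16). This gives the two bounds
$$\sum_jy_j\le\sum_{j>t}\min(0,f_j(u)),\qquad\sum_jy_j\le\frac\kappa4+f(u)-\sum_{j>t}\max(0,f_j(u)).$$
Adding them and using (15),
$$D(u)+D(\pi^\circ)=f(u)-2Y\ge\frac1{192m}-\frac{5\kappa}4\ge\frac1{200m}.$$
Both $u$ and $\pi^\circ$ lie in $\mathcal K$, so (c) follows. ∎

### A.4 Proof of Lemma 4.4

Fix epoch $i$ and let $u'=\pi_{i+1}^\circ$, so that $c^{i+1}(u')=0$. The two inequalities in (4), at $u'$ and at $\pi_i^\circ$ respectively, give
$$c^i(u')+D_i(u')\le\Delta_i+2\epsilon z^i(u'),\qquad\Delta_i\le D_i(\pi_i^\circ)+\epsilon.$$
By Lemma 4.3(a), $c^i(u')\le(1/8+3\epsilon)z^i(u')$, so $c^i(u')\le1/3$. Lemma 4.3(b) then gives $-\kappa\le D_i(u')\le\Delta_i+3\epsilon$.

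Put $\eta_i=\Delta_i+3\kappa$. Since $3\epsilon\le\kappa$, we obtain
$$\eta_i\ge\kappa,\qquad D_i(u')\le\eta_i-\kappa.$$
In particular, $\Delta_i-\epsilon\ge\eta_i-4\kappa\ge-3\kappa$. This is the first claim.

Now let $u$ be any policy and $\zeta=1/(2z^i(u))$. The mixture $\zeta u+(1-\zeta)u'$ lies in $\mathcal K^i$. By Lemma 4.3(b),
$$-\kappa\le\zeta D_i(u)+(1-\zeta)(\eta_i-\kappa).$$
Therefore $D_i(u)\ge-2\eta_iz^i(u)$, and so $D_i\ge|D_i|-4\eta_iz^i$. The left inequality in (4) now gives
$$z^{i+1}\ge(1-6\eta_i)z^i+|D_i|.\tag{19}$$

Consider a block of $m^4$ consecutive complete epochs, and suppose $\sum_i\eta_i\le1/12$ on it. Every product of the factors $1-6\eta_i$ is then at least $1/2$. By (19), $z^i\ge\frac12\sum_{i'<i}|D_{i'}|$, where the sum is over the block. At the policy $u_i$ of Lemma 4.3(c), this gives $\sum_{i'<i}|D_{i'}(u_i)|\le4$.

The functions $D_i$ are affine in $(\mathbb E^u\phi^\star_h(x_h))_h$, so Lemma C.1 applies to those of the block. For each $i$, either $\omega_i=1$ or
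$$\frac1{400m}\le D_i(u_i)\le4\omega_i+\frac1K.$$
In both cases $\omega_i\ge1/(2000m)$. Then $\sum_i\omega_i^2\ge m^2/(4\cdot10^6)>m$, which contradicts Lemma C.1.

Hence $\sum_i\eta_i>1/12$, and $\sum_i(\Delta_i-\epsilon)\ge1/12-4\kappa m^4\ge0$. ∎

### A.5 Proof of Corollary 4.1

Algorithm 2 uses no losses and Exp3.P uses only total losses. So only the data episodes and the planner need to change.

In a data episode for step $h$, draw $(s,a)$ as before, together with an independent uniform sign $\varsigma$. Play $a$ if $\varsigma=1$ and $\pi_h^\circ(s)$ otherwise, then follow $\pi^\circ$. This policy still has $c(\cdot)\le2$. Use $\varsigma/H$ times the total loss as the label.

Let $Q_{k,h}$ be the action-value function of $\pi^\circ$ in episode $k$. The loss before step $h$ is independent of $\varsigma$, so the label has conditional mean
$$\frac{Q_{k,h}(s,a)-Q_{k,h}(s,\pi_h^\circ(s))}{2H}\in\Big[-\frac12,\frac12\Big].$$
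Moreover, $Q_{k,h}/(2H)=\phi_h^{\star\top}w$ for some $w$ with $\|w\|_2\le\sqrt d$. Fit the labels by contrasts $f(s,a)-f(s,\pi_h^\circ(s))$ with $f\in\mathcal F$. Lemma C.2 still holds, because contrasts only double the range of the functions.

Add the truncated differences of contrasts to $\mathcal E$. Appendix A.1 uses only that $\mathcal E$ is $[0,1]$-valued, contains the original class, and has a $(1/K)$-net of size at most $\exp(m)$. So Lemma 4.1 is unchanged.

In the planner, replace $\widehat\ell_{I,h}$ by $2H$ times the fitted contrast clipped to $[-1/2,1/2]$. Multiply $R$ by $H$, and fit the backups on the episodes with $\varsigma=1$. The error bounds of Appendix A.2 grow by a factor of at most $2H$, so they remain below $\epsilon z(u)$.

The performance difference identity states that
$$V_k(u)-V_k(\pi^\circ)=\mathbb E^u\sum_h\big[Q_{k,h}(x_h)-Q_{k,h}(s_h,\pi_h^\circ(s_h))\big].$$
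Hence Lemma 4.2 holds with $v+g(\pi^\circ)$ in place of $v$. The algorithm uses $v$ only through $v_++v_-$, where this shift cancels. The rest of the proof is unchanged. ∎

## B Omitted Analysis of The Regret Lower Bound

*Proof of Theorem 4.2.* Let $S$ be a power of two with $4\sqrt K\le S<8\sqrt K$, and set $\varepsilon=S^{-1/2}\le1/2$. Let $\mathsf H$ be an $S\times S$ Hadamard matrix.

The first step has zero loss and leads to a uniform state in $[S]$. For $i\in[S]$ and $\varsigma=\pm1$, define
$$\phi^{i,\varsigma}(s_1,\cdot)=1,\qquad\phi^{i,\varsigma}(s,1)=\frac{1+\varsigma\mathsf H_{is}}2,\qquad\phi^{i,\varsigma}(s,2)=\frac12.$$
The second-step loss in each episode is one of these $2S$ features.

For $v\in\{\pm1\}^S$, the vector $w=\varepsilon\mathsf Hv/S$ satisfies $\mathsf H^\top w=\varepsilon v$ and $\|w\|_1\le\sqrt S\|w\|_2=1$. So there is a distribution of $(i,\varsigma)$ with $\mathbb E[\varsigma\mathsf H_{is}]=\varepsilon v_s$ for all $s$. Adversary $v$ draws from it independently in each episode. Action $1$ in state $s$ then has a Bernoulli loss with mean $(1+\varepsilon v_s)/2$, and the worse action costs $\varepsilon/2$ more than the better one.

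Flipping $v_s$ changes the law of the observations by a KL divergence of at most
$$\frac KS\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3K}{S^2}\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence for uniform $v$, in every episode and state, the learner takes the worse action with probability at least $1/4$. Some $v$ therefore has $\mathbb E\mathcal R_K\ge K\varepsilon/8\ge K^{3/4}/23$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Rank lemma).** Let $f_j(u)=\langle g_j,x_u\rangle$, for $j=1,\dots,J$ with $J\le K$, be functions on any set. Suppose the vectors have dimension at most $dH+1$ and norm at most $K$. Then there are $\omega_j\in[0,1]$ with $\sum_j\omega_j^2<m$ and the following property. Whenever $\omega_j<1$, some $\beta\in\mathbb R^{j-1}$ satisfies
$$\|\beta\|_2\le\omega_j,\qquad\sup_u\Big|f_j(u)-\sum_{j'<j}\beta_{j'}f_{j'}(u)\Big|\le\frac1K.$$

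*Proof.* Let $\Sigma_j=K^{-4}I+\sum_{j'<j}g_{j'}g_{j'}^\top$ and $\omega_j=\min(1,\|g_j\|_{\Sigma_j^{-1}})$. The elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4) gives
$$\sum_j\omega_j^2\le2\ln\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le2(dH+1)\ln(1+K^7)<m.$$
Put $y=\Sigma_j^{-1}g_j$ and $\beta_{j'}=g_{j'}^\top y$. Then
$$g_j-\sum_{j'<j}\beta_{j'}g_{j'}=K^{-4}y,\qquad\|\beta\|_2^2+K^{-4}\|y\|_2^2=\|g_j\|^2_{\Sigma_j^{-1}}.$$
If $\omega_j<1$, it follows that $\|\beta\|_2\le\omega_j$ and that the residual has norm at most $K^{-2}$. ∎

**Lemma C.2 (Regression with changing targets).** Fix a step $h$, a distribution $\nu$ on $\mathcal S\times\mathcal A$, a rate $p\in(0,1]$ and $T\le2K$. In each round $k\le T$, given the past, a sample is taken with probability $p$. It consists of $x_k\sim\nu$ and labels $y_k^G\in[-1,1]$ indexed by $G\in\mathcal G$. Assume the following.

- The conditional mean of $y_k^G$ is $\phi_h^\star(x_k)^\top w_k^G$, where $w_k^G$ is determined by the past and $\|w_k^G\|_2\le2\sqrt d$.
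- For some $J\ge1$, a fixed subset of $\mathcal G$ of size at most $\exp(Jm)$ approximates all labels uniformly to within $1/K$.

Let $\bar f^G=\frac1T\sum_k\phi_h^{\star\top}w_k^G$, and let $L^G$ be the sum of squared errors on the samples. With probability at least $1-\exp(-m)$, for all $f\in\mathcal F$ and $G\in\mathcal G$,
$$L^G(f)-L^G(\bar f^G)\ge\frac{pT}2\|f-\bar f^G\|_{L_2(\nu)}^2-\frac{Jm^2}4.$$
In particular, the LS fit has squared $L_2(\nu)$ distance at most $Jm^2/(pT)$ from $\bar f^G$.

*Proof.* Fix $f,f'\in\mathcal F$ and $G$. Let $Z_k=(f(x_k)-y_k^G)^2-(f'(x_k)-y_k^G)^2$ if a sample is taken, and $Z_k=0$ otherwise. Then $|Z_k|\le24d$, and
$$\mathbb E_kZ_k^2\le36dp\|f-f'\|_{L_2(\nu)}^2,\qquad\sum_k\mathbb E_kZ_k=pT\langle f-f',f+f'-2\bar f^G\rangle_{L_2(\nu)}.$$
Freedman's inequality (Beygelzimer et al., 2011, Theorem 1) gives, with probability $1-\delta'$,
$$\sum_kZ_k\ge\sum_k\mathbb E_kZ_k-\frac1{72d}\sum_k\mathbb E_kZ_k^2-72d\ln\frac1{\delta'}.$$
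Substitute the two expressions above, and take a union bound over the nets for $f$, $f'$ and $G$ with $\ln(1/\delta')=(J+3)m$. The resulting inequality extends to all $f,f',G$ at an additive cost of $O(\sqrt d)$. Since it is uniform in $f'$, we may take $f'=\bar f^G\in\mathcal F$. Finally, $72d(J+3)m+O(\sqrt d)\le Jm^2/4$. ∎

**Lemma C.3 (Representation learning).** Give REP $n\le2K$ independent step-$h$ transitions with $x\sim\nu$, and a class $\mathcal G$ that has a $(1/K)$-net of size at most $\exp(m)$. With probability at least $1-\exp(-m)$, for every $G\in\mathcal G$ there is $w$ with
$$\|w\|_2\le2\sqrt d,\qquad\|\widehat\phi^\top w-P_hG\|_{L_2(\nu)}^2\le m^2/n.$$

*Proof.* For the model-free version, apply Lemma C.2 with $p=J=1$ and $\bar f^G=P_hG$. It shows that (1) is at most $m^2/4$ at $\phi^\star_h$, and hence also at $\widehat\phi$. So for each $G$, some $w$ has $L^G(\widehat\phi^\top w)\le L^G(P_hG)+m^2/4$. A second use of Lemma C.2 gives the claim.

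For the model-based version, the maximum likelihood estimate satisfies
$$\mathbb E_{x\sim\nu}\|\widehat P(\cdot\mid x)-P_h(\cdot\mid x)\|_1^2=O\big(\ln(M/\delta')/n\big)$$
with probability $1-\delta'$ (Agarwal et al., 2020, Theorem 21). Take $\delta'=\exp(-m)$ and $w=\sum_s\widehat\mu(s)G(s)$. ∎

**Lemma C.4 (Shifted weights).** Let $\xi$ have independent coordinates with density $\sin^2(\pi t/2)$ on $[0,2]$. For every vector $\beta$, the total variation distance between the laws of $\xi$ and $\xi+\beta$ is at most $\frac\pi2\|\beta\|_2$.

*Proof.* The square root of the density is absolutely continuous on $\mathbb R$, and its derivative has $L_2$ norm $\pi/2$. A shift by $\beta_j$ therefore moves it by at most $\frac\pi2|\beta_j|$ in $L_2$. The squared $L_2$ distance between root densities is subadditive over products, and its square root bounds the total variation distance. ∎
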